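# Linearizing from the Measured State Can Cost an Exponential Factor in Robust Nonlinear MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast robust model predictive control (MPC) schemes usually propagate uncertainty along a nominal trajectory that starts at the measured state. Leeman, Köhler and Zeilinger obtain recursive feasibility by letting this trajectory start elsewhere. We determine what this freedom is worth for additive disturbances. For quadratic dynamics and horizon $T$, any of their tubes that satisfies the constraints with a fixed margin can be replaced by one anchored at the measured state, without terminal conditions, after scaling the disturbance by a factor of order $2^{-T}$. This order is optimal in the worst case over all state dimensions. The entire loss can occur in one sampling step, and it persists if the linearization error is ignored. We also find a sharp transition when the curvature bound is multiplied by a safety factor $\kappa\ge1$. For quadratic dynamics there is a critical value $\kappa^\star\in(1.37,1.40]$. Below it, the loss can be exponential in $T$ in fixed dimension. Above it, the loss is bounded independently of horizon and dimension. Any $\kappa>3/2$ gives a bounded loss for all twice continuously differentiable dynamics. The negative results use unactuated or weakly actuated plants.

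## I. Introduction

A robust predictive controller must certify at every sampling instant that no future disturbance can violate its constraints. For nonlinear systems, a scalable approach is to linearize along a nominal trajectory and enclose the deviations in a tube. Disturbance feedback [2], or system level synthesis [3], then allows the tube controller to be optimized online.

Most such methods start the nominal trajectory at the measured state [4]–[8]. We call their predictions *anchored*. Anchoring changes all Jacobians at each step, so the previous solution need not yield a new one. Existing remedies include a fallback controller [8], convexity assumptions on the dynamics [9], and backtracking towards an earlier trajectory [10].

Leeman, Köhler and Zeilinger [1] instead optimize the initial state of the linearization trajectory, as is done for the nominal state in linear tube MPC [11]. An auxiliary trajectory $\psi$ carries the offset to the measurement, and a shifted solution stays feasible. Their real-time rocket experiment, however, fixes $\psi=0$ and omits the curvature term and the terminal conditions. Later GPU implementations are also anchored, including one with tighter remainder bounds [6], [7]. This leaves open whether the guarantee of [1] extends, at least approximately, to the anchored predictions used in practice. We are not aware of an earlier quantitative comparison of the two formulations.

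**Contribution**: We compare the largest disturbance that each formulation can certify at the same state, for a constant disturbance matrix.

- For quadratic dynamics and tubes with a fixed constraint margin, anchoring retains a worst-case fraction $\Theta(2^{-T})$ of the disturbance (Thm. 1). In our construction, the anchored problem is feasible at one instant and infeasible by this factor at the next, however the remainder is bounded. The exact order uses $2^{O(T)}$ states, and every exponential rate below $2$ is reached in fixed dimension.
- Inflating the curvature constant removes the exponential loss abruptly, at a factor $\kappa^\star\in(1.37,1.40]$ for quadratic dynamics. Any factor above $3/2$ suffices for general $C^2$ dynamics (Thm. 2). Neither positive statement needs a constraint margin.
- An explicit four-state example shows the effect at the horizons used in [1]. At $T=40$, anchoring loses more than three orders of magnitude (Sec. V).

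Hence the recursive feasibility result [1, Thm. 1] has no counterpart for $\psi=0$, even up to a subexponential factor. Conversely, our positive results hold for arbitrary linearization points in the constraint set, so freeing these points further does not enlarge the order of the worst-case advantage. The positive results concern the state and input constraints, not the terminal conditions. The negative results use unactuated plants and extend to small input gains (Remark 2).

The rate $2^T$ is related to the Bernstein–Szegő inequality for polynomials of degree $2^T$, whose extremals are the Chebyshev polynomials. Versions on normed spaces can be found in [12], [13]. These classical ideas motivate both our bound and our construction. The difficulties here are that the anchored tube feeds its own remainder bound back into its size, and that an extremal system must pass the stepwise curvature test of [1].

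**Notation**: We write $\mathcal B$ for the unit ball of $\|\cdot\|_\infty$, with the dimension clear from context. The induced matrix norm is also denoted by $\|\cdot\|_\infty$, and $Df$ is the Jacobian of $f$. As in [1], $\Phi_{(k)}:=[\Phi_{k,k-1},\dots,\Phi_{k,0}]$, with $\Phi_{(0)}\mathcal B:=\{0\}$. Superscripts $\mathrm x$ and $\mathrm u$ select state and input rows. For a quadratic form $q$, we set $\|q\|:=\max_{\eta\in\mathcal B}|q(\eta)|$. Absolute values and inequalities between vectors are componentwise.

## II. Problem Setup

A *plant* consists of dynamics and constraints

$$x(t+1)=f(x(t),u(t))+Ew(t),\qquad (x(t),u(t))\in\mathcal C, \tag{1}$$

with $x(t)\in\mathbb R^n$ and $w(t)\in\mathcal B$. Here $f$ is $C^2$ with $f(0,0)=0$, the matrix $E$ is constant and invertible, and $\mathcal C$ is a compact polytope containing the origin. The plant is *quadratic* if each $f_i$ is a polynomial of degree at most two.

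Let $e_i>0$ be the 1-norm of row $i$ of $E$. The curvature constants and the lumped error bound are

$$\mu_i:=\tfrac12\max_{\xi\in\mathcal C,\ \eta\in\mathcal B}|\eta^\top\nabla^2f_i(\xi)\eta|,\qquad \sigma(\tau):=\kappa\tau^2\mu+\varepsilon e. \tag{2}$$

The parameter $\varepsilon$ scales the disturbance, and $\kappa$ is a safety factor on the curvature. The choice $\kappa=\varepsilon=1$ gives the bound of [1, Remark 1], while $\kappa=0$ ignores the linearization error.

**Definition 1.** A *$(\kappa,\varepsilon)$-tube at $x$* consists of points $y_k=(z_k,v_k)\in\mathcal C$, offsets $\psi_k$, responses $\Phi_{k,j}$ and radii $\tau_k$ such that $z_0+\psi_0^{\mathrm x}=x$ and, for $k=0,\dots,T-1$ and $0\le j<k$,

$$z_{k+1}=f(y_k),\qquad \psi^{\mathrm x}_{k+1}=Df(y_k)\psi_k, \tag{3a}$$

$$\Phi^{\mathrm x}_{k+1,k}=\operatorname{diag}\sigma(\tau_k),\qquad \Phi^{\mathrm x}_{k+1,j}=Df(y_k)\Phi_{k,j}, \tag{3b}$$

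$$\|[\Phi_{(k)},\psi_k]\|_\infty\le\tau_k. \tag{3c}$$

Its cross-sections, scaled by $\theta\ge1$ about their centers, are

$$\mathcal R_k(\theta):=y_k+\psi_k+\theta\,\Phi_{(k)}\mathcal B.$$

The tube has *margin $\theta$* if $\mathcal R_k(\theta)\subseteq\mathcal C$ for all $k<T$. It is *admissible* if it has margin $1$, and *anchored* if $\psi=0$.

The condition $y_k\in\mathcal C$ is the domain condition of [1, Assumption 1]. The optimization problem [1, (22)] searches over admissible tubes that also satisfy the *terminal conditions*

$$z_T=0,\qquad \psi_T^{\mathrm x}+\Phi^{\mathrm x}_{(T)}\mathcal B\subseteq\mathcal X_{\mathrm f}. \tag{4}$$

Following [1, Assumption 2], we call a polytope $\mathcal X_{\mathrm f}$ with $0\in\operatorname{int}\mathcal X_{\mathrm f}$ a *valid* terminal set if, for some gain $K_{\mathrm f}$, the closed-loop Jacobian $A_{\rm cl}$ at the origin is stable and

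$$A_{\rm cl}\mathcal X_{\mathrm f}\oplus\operatorname{diag}(\sigma(\tau_{\mathrm f}))\mathcal B\subseteq\mathcal X_{\mathrm f},\qquad \mathcal X_{\mathrm f}\times K_{\mathrm f}\mathcal X_{\mathrm f}\subseteq\mathcal C,$$

where $\tau_{\mathrm f}:=\max_{x\in\mathcal X_{\mathrm f}}\|(x,K_{\mathrm f}x)\|_\infty$. We study feasibility only, so the cost plays no role.

The worst-case fraction of the disturbance retained by anchoring is

$$\varepsilon_T^\star(\kappa):=\inf\ \sup\{\varepsilon\ge0:\text{ there is an admissible anchored }(\kappa,\varepsilon)\text{-tube at }x\}. \tag{5}$$

The infimum ranges over quadratic plants of all dimensions and over states $x$ that have a $(\kappa,1)$-tube with margin $2$. The margin excludes losses that arise only because a tube touches a constraint.

## III. Re-anchoring Robust Predictions

In Section III-A, we turn a given tube into an anchored one and bound its size. In Section III-B, we derive the two tests used in all counterexamples.

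### A. Construction of an anchored tube

We linearize along the undisturbed closed-loop trajectory inside the given tube. The analysis tracks the offset $\eta$ of this trajectory jointly with the predicted deviation $\delta$ from it, by bounding all combinations $\delta+m\eta$.

A *profile* is an even function $h:\mathbb R\to[0,\infty)$ with $h(m)/|m|\to1$ as $|m|\to\infty$. A pair of vectors $(\eta,\delta)$ *obeys* $h$ if $\|\delta+m\eta\|_\infty\le h(m)$ for all $m\in\mathbb R$. Define

$$\mathcal Gh(m):=\sup|Dq(\eta)\delta+m\,q(\eta)|,\qquad \bar{\mathcal G}h(m):=\int_0^1\mathcal Gh(2tm)\,dt. \tag{6}$$

The supremum ranges over all dimensions, all pairs obeying $h$, and all quadratic forms with $\|q\|\le1$.

**Lemma 1.** *For every profile $h$ and all $m_1,m_2$ with $m_1+m_2>0$,*

$$\mathcal Gh(m_1-m_2)\le\frac{h(m_1)^2+h(m_2)^2}{m_1+m_2}. \tag{7}$$

*The functions $\mathcal Gh$ and $\bar{\mathcal G}h$ are even, convex and 1-Lipschitz. Both operators commute with the rescaling $h\mapsto s\,h(\cdot/s)$ for $s>0$.*

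*Proof.* Inequality (7) follows from the polarization identity

$$q(\delta+m_1\eta)-q(\delta-m_2\eta)=(m_1+m_2)\big[Dq(\eta)\delta+(m_1-m_2)q(\eta)\big].$$

If $(\eta,\delta)$ obeys $h$, then letting $m\to\infty$ gives $\|\eta\|_\infty\le1$, and so $|q(\eta)|\le1$. Thus $\mathcal Gh$ is a supremum of convex 1-Lipschitz functions. Replacing $\delta$ by $-\delta$ shows that it is even, and replacing $\delta$ by $s\delta$ gives the rescaling rule. These properties pass to $\bar{\mathcal G}h$, since $\int_0^12t\,dt=1$. ∎

**Proposition 1.** *Let $\kappa\ge1$ and $\varepsilon>0$. Consider a quadratic plant and an admissible $(\kappa,1)$-tube at $x$. Suppose that profiles $h_0\le\dots\le h_{T-1}$ satisfy, for all $m$ and all $k\le T-2$,*

$$h_0(m)\ge\max\{|m|,\varepsilon\},\qquad \kappa^{-1}\mathcal Gh_k(m)+h_k(0)^2\le h_{k+1}(m). \tag{8}$$

*Then there is an anchored $(\kappa,\varepsilon)$-tube at $x$ whose cross-sections satisfy*

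$$\hat{\mathcal R}_k(1)\subseteq\mathcal R_k(h_k(1)),\qquad k=0,\dots,T-1. \tag{9}$$

*The same holds for every $C^2$ plant if $\mathcal G$ is replaced by $\bar{\mathcal G}$ in (8).*

*Proof.* We construct the nominal trajectory, then the responses, and finally verify (9).

**1)** Set $\Sigma_j:=\operatorname{diag}(\kappa\tau_j^2\mu+e)$, $G_{k,j}:=\Phi_{k,j}\Sigma_j^{-1}$, and

$$r_k(\eta):=f(y_k+\eta)-f(y_k)-Df(y_k)\eta.$$

Define recursively

$$\eta_k:=\psi_k+\sum_{j<k}G_{k,j}r_j(\eta_j),\qquad \hat y_k=(\hat z_k,\hat v_k):=y_k+\eta_k. \tag{10}$$

Suppose that $r_j(\eta_j)\in\Sigma_j\mathcal B$ for all $j<k$. Then $\hat y_k\in\mathcal R_k(1)\subseteq\mathcal C$, and $\|\eta_k\|_\infty\le\tau_k$ by (3c). Taylor's theorem gives $|r_k(\eta_k)|\le\tau_k^2\mu$, so $r_k(\eta_k)\in\Sigma_k\mathcal B$. By induction, these facts hold for all $k$. Moreover, $\hat z_0=x$, and (3a)–(3b) give

$$\hat z_{k+1}=f(y_k)+Df(y_k)\eta_k+r_k(\eta_k)=f(\hat y_k).$$

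**2)** Let $\Delta_k:=Dr_k(\eta_k)=Df(\hat y_k)-Df(y_k)$, and define

$$\hat G_{k,j}:=G_{k,j}+\sum_{j<l<k}G_{k,l}\Delta_l\hat G_{l,j}.$$

By (3b), we have $\hat G^{\mathrm x}_{j+1,j}=I$ and

$$\hat G^{\mathrm x}_{k+1,j}=Df(y_k)\hat G_{k,j}+\Delta_k\hat G_{k,j}=Df(\hat y_k)\hat G_{k,j}.$$

Starting from $\hat\tau_0=0$, set

$$\hat\Sigma_j:=\operatorname{diag}(\kappa\hat\tau_j^2\mu+\varepsilon e),\qquad \hat\Phi_{k,j}:=\hat G_{k,j}\hat\Sigma_j,\qquad \hat\tau_k:=\|\hat\Phi_{(k)}\|_\infty.$$

Together with $\hat y$, this is an anchored $(\kappa,\varepsilon)$-tube at $x$. For any $w_j\in\mathcal B$, its deviations $\delta_k:=\sum_{j<k}\hat\Phi_{k,j}w_j$ satisfy

$$\delta_k=\sum_{j<k}G_{k,j}\big(\Delta_j\delta_j+\hat\Sigma_jw_j\big). \tag{11}$$

**3)** We show by induction that, for all $m$ and all disturbance sequences,

$$\delta_k+m(\eta_k-\psi_k)\in h_k(m)\,\Phi_{(k)}\mathcal B. \tag{12}$$

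This is trivial for $k=0$. Assume it for all indices $j<k$. Since $h_j(m)\ge|m|$, condition (3c) gives

$$\|\delta_j+m\eta_j\|_\infty\le h_j(m)\tau_j.$$

In particular, $\hat\tau_j\le h_j(0)\tau_j$. Either $\tau_j=0$ and both vectors vanish, or $(\eta_j,\delta_j)/\tau_j$ obeys $h_j$.

For a quadratic plant, component $i$ of $r_j$ is a quadratic form of norm $\mu_i$. Hence

$$|\Delta_j\delta_j+m\,r_j(\eta_j)|\le\mathcal Gh_j(m)\,\tau_j^2\mu. \tag{13}$$

For a $C^2$ plant, let $q_t$ be the quadratic form with matrix $\frac12\nabla^2f_i(y_j+t\eta_j)$. Convexity of $\mathcal C$ gives $\|q_t\|\le\mu_i$ for $t\in[0,1]$. Component $i$ of $\Delta_j\delta_j+m\,r_j(\eta_j)$ equals

$$\int_0^1\big[Dq_t(\eta_j)\delta_j+2(1-t)m\,q_t(\eta_j)\big]dt,$$

so (13) holds with $\bar{\mathcal G}$ in place of $\mathcal G$.

In both cases, (8), (13) and the bound on $\hat\tau_j$ yield

$$|\Delta_j\delta_j+m\,r_j(\eta_j)+\hat\Sigma_jw_j|\le h_{j+1}(m)\,\kappa\tau_j^2\mu+\varepsilon e\le h_k(m)(\kappa\tau_j^2\mu+e).$$

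The vector inside the absolute value therefore lies in $h_k(m)\Sigma_j\mathcal B$. Adding (11) to $m$ times (10) proves (12). Taking $m=1$ gives (9). ∎

**Remark 1.** The proof uses the two equations in (3a) only through their sum. Proposition 1, and every positive result below, therefore remains true when the $y_k\in\mathcal C$ are arbitrary linearization points and $\psi$ absorbs the defects $f(y_k)-z_{k+1}$.

### B. Tests for feasibility and infeasibility

In this subsection, $f$ is quadratic and independent of a scalar input $u$, and $\mathcal C=2\mathcal B$. We write $f(x)$ for $f(x,u)$, and $A_i$ for row $i$ of $A:=Df(0)$.

**Lemma 2.** *Suppose that $\rho\in(0,1]$ and*

$$\rho\|A_i\|_1+\kappa\rho^2\mu_i+e_i\le\rho,\qquad i=1,\dots,n. \tag{14}$$

*Then $\mathcal X_{\mathrm f}=\rho\mathcal B$ is a valid terminal set for $\varepsilon=1$. For every $T$, every $x\in\mathcal X_{\mathrm f}$ has a $(\kappa,1)$-tube with margin $2$ that satisfies (4). At $x=0$, this tube is anchored.*

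*Proof.* Condition (14) gives $\|A\|_\infty<1$ and $A(\rho\mathcal B)\oplus\operatorname{diag}(\sigma(\rho))\mathcal B\subseteq\rho\mathcal B$. This proves validity with $K_{\mathrm f}=0$.

Take $y_k=0$, $\tau_k=\rho$, $\psi_k=(A^kx,0)$ and $\Phi^{\mathrm u}=0$. By the same inclusion, all state cross-sections up to time $T$ lie in $\rho\mathcal B$. This gives (3c) and (4), and also $\mathcal R_k(2)\subseteq2\rho\mathcal B\subseteq\mathcal C$. ∎

**Lemma 3.** *Let $z_0=x$, $z_{k+1}=f(z_k)$, $J_1=I$ and $J_{k+1}=Df(z_k)J_k$. Denote column $i$ of $J_k$ by $J_k^i$. If there is an admissible anchored $(\kappa',\varepsilon)$-tube at $x$ for some $\kappa'\ge0$, then*

$$\varepsilon\,e_i\|J_k^i\|_\infty\le2,\qquad i=1,\dots,n,\quad k=1,\dots,T-1. \tag{15}$$

*Proof.* We have $\Phi^{\mathrm x}_{k,0}=J_k\operatorname{diag}\sigma(\tau_0)$ and $\sigma\ge\varepsilon e$. The state cross-section at time $k$ thus contains a translate of the segment with endpoints $\pm\varepsilon e_iJ_k^i$. This segment must fit in $2\mathcal B$. ∎

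Only the first-order response to a single disturbance enters this proof. Condition (15) is therefore necessary under any remainder bound that is added to the disturbance set, including the local bounds of [7].

## IV. The Price of Anchoring

We first treat the curvature constant as defined in [1], and then study the effect of inflating it.

### A. Exact curvature constant

**Theorem 1.**

*(a) Suppose that a quadratic plant has a $(1,1)$-tube at $x$ with margin $\theta\in(1,2]$. Then it has an admissible anchored $(1,\varepsilon)$-tube at $x$ with $\varepsilon=\sqrt{\theta-1}\,2^{-T-1}$. For a general $C^2$ plant, the same holds with $\varepsilon=(\theta-1)4^{-T}$.*

*(b) For each $L\ge2$, there is an unactuated quadratic map $f$ with $n=2^{L+1}+2$ states that has the following property for $\mathcal C=2\mathcal B$. For each $T\ge L+3$, there are a diagonal $E$ and a valid terminal set such that:*

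- *At $x(0)=0$, there is an anchored $(1,1)$-tube with margin $2$ that satisfies (4).*
- *One disturbance $w(0)\in\mathcal B$ leads to a state $x(1)$ that has a $(1,1)$-tube with margin $2$ satisfying (4).*
- *For every $\kappa'\ge0$, every admissible anchored $(\kappa',\varepsilon)$-tube at $x(1)$ has*

$$\varepsilon\le4\cdot2^{-(L-1)\lfloor(T-2)/(L+1)\rfloor}. \tag{16}$$

*In particular, for $T\ge5$,*

$$2^{-T-1}\le\varepsilon_T^\star(1)\le2^{-T+6}. \tag{17}$$

*Proof.* Part (a) applies Proposition 1 to profiles whose width grows by a fixed factor per step. Part (b) implements angle doubling on a binary tree, using $\cos2\alpha=\cos^2\alpha-\sin^2\alpha$. The form $\eta_1^2-\eta_2^2$ has norm one, so the curvature test sees no growth while the linearization doubles. The details are in Appendix A. Taking $\theta=2$ in (a) and $L=T-3$ in (b) gives (17). ∎

For fixed $L$, the bound (16) decays by a factor $2^{(L-1)/(L+1)}$ per step, which tends to $2$ as $L$ grows. The true trajectories in this example never leave the terminal set. The infeasibility comes entirely from the choice of linearization trajectory.

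### B. Inflated curvature constant

The critical safety factor is defined by an extremal problem in two variables. For $\kappa\ge1$, let $\mathcal P_\kappa$ be the smallest set of polynomials in $(a,b)$ that contains $a$ and $b$ and is closed under:

1. finite linear combinations whose coefficient vector has 1-norm at most one;
2. the maps $(p_1,\dots,p_N)\mapsto q(p_1,\dots,p_N)/\kappa$, for quadratic forms with $\|q\|\le1$.

Define

$$S(\kappa):=\sup_{p\in\mathcal P_\kappa}\partial_bp(1,0),\qquad \kappa^\star:=\sup\{\kappa\ge1:S(\kappa)>1\}. \tag{18}$$

The sets $\mathcal P_\kappa$ shrink as $\kappa$ grows, so $S$ is nonincreasing. Also $S\ge1$, since $b\in\mathcal P_\kappa$.

**Theorem 2.** *We have $1.37<(27/4)^{1/6}\le\kappa^\star\le7/5$, and the following statements hold.*

*(a) Let $\kappa>\kappa^\star$ and $0<\varepsilon<\min\{1/4,\,1-\kappa^\star/\kappa\}$. For every quadratic plant, every horizon, and every admissible $(\kappa,1)$-tube at $x$, there is an anchored $(\kappa,\varepsilon)$-tube at $x$ with $\hat{\mathcal R}_k(1)\subseteq\mathcal R_k(1)$ for all $k<T$.*

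*(b) For every $C^2$ plant and every $\kappa>3/2$, the conclusion of (a) holds with $\varepsilon=\min\{3/4,\,1-3/(2\kappa)\}$.*

*(c) Let $1\le\kappa<\kappa^\star$. There are $n\in\mathbb N$, $C>0$ and $\lambda>1$, depending only on $\kappa$, with the following property. For each $T\ge2$, there are an unactuated quadratic plant with $n$ states, a valid terminal set, and a state $x$ that has a $(\kappa,1)$-tube with margin $2$ satisfying (4). Yet every admissible anchored $(\kappa',\varepsilon)$-tube at $x$, for any $\kappa'\ge0$, has $\varepsilon\le C\lambda^{-T}$.*

*Thus $\varepsilon_T^\star(\kappa)$ decays exponentially in $T$ for $1\le\kappa<\kappa^\star$, and is bounded away from zero for $\kappa>\kappa^\star$.*

*Proof.* Above the threshold, the values and slopes of the polynomials in (18) yield a time-invariant profile for Proposition 1. Below it, a polynomial with slope larger than one can be placed in a feedback loop that satisfies (14). The details, including the bounds on $\kappa^\star$, are in Appendix B. ∎

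**Remark 2 (Actuation).** In Theorems 1(b) and 2(c), we may replace $f(x)$ by the fully actuated map $f(x)+\gamma u$, with $u\in\mathbb R^n$ and $\mathcal C=2\mathcal B$. The constants $\mu_i$ and the tubes of Lemma 2 are unchanged. In an admissible anchored tube, all entries of $v_k$ and $\Phi^{\mathrm u}_{k,0}$ are bounded by $2$. For fixed $T$, their effect on the nominal trajectory and on the responses therefore vanishes uniformly as $\gamma\to0$. The bounds on $\varepsilon$ persist up to a factor of two for sufficiently small $\gamma>0$, depending on $T$. We do not claim a separation when the expanding directions are strongly actuated.

## V. Numerical Example

A substantial loss already occurs with four states and moderate parameters. Consider the forms

$$q_\pm(a,b):=\tfrac34(a^2-b^2)\pm\tfrac{\sqrt3}2ab=a^2-\Big(\tfrac a2\mp\tfrac{\sqrt3}2b\Big)^2=\Big(\tfrac{\sqrt3}2a\pm\tfrac b2\Big)^2-b^2. \tag{19}$$

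The last two expressions show that $\|q_\pm\|=1$. Up to an isometry, these forms belong to the family of extreme quadratic forms in [14].

Let $g=0.95$, $\mathcal C=2\mathcal B$ and $E=\operatorname{diag}(0.001,0.05,0.05,0.05)$. For the state $(a,b,\xi_1,\xi_2)$, define $f$ by

$$a^+=0.999\,a,\qquad b^+=g(\xi_1^2-\xi_2^2),\qquad \xi_1^+=g\,q_+(a,b),\qquad \xi_2^+=g\,q_-(a,b).$$

Here $\mu=(0,g,g,g)$, and (14) holds with $\kappa=\rho=1$. The unit cube is therefore robustly invariant, and the problem of [1] is feasible on all of it for every horizon. At the origin, the anchored problem is feasible as well.

Start at the origin and apply the constant disturbance $w=(1,0,0,0)$. Then $b=0$ and $\xi_1=\xi_2$ at all times, while $a(t)=1-0.999^t$. Once $a(t)\ge0.99$, the undisturbed prediction satisfies $a_k\ge0.95$ for $k\le40$. Along this prediction, a perturbation of $b$ at time $1$ evolves as

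$$\delta b_{k+2}=\tfrac{3\sqrt3}{2}(g\,a_k)^3\,\delta b_k,\qquad k=1,3,5,\dots$$

The multiplier exceeds $1.9$. For $2\le T\le40$, Lemma 3 gives

$$\varepsilon\le40\cdot1.9^{\,1-\lfloor T/2\rfloor}.$$

Table I evaluates this bound at the horizons reported in [1, Table I]. The entries are analytic bounds rather than solver output.

**Table I.** Certifiable fraction $\varepsilon$ of the disturbance.

| Horizon $T$ | Free linearization trajectory [1] | Anchored, any $\kappa'\ge0$ |
|---|---|---|
| 15 | $\ge1$ | $\le0.86$ |
| 30 | $\ge1$ | $\le5.1\cdot10^{-3}$ |
| 40 | $\ge1$ | $\le2.1\cdot10^{-4}$ |

## VI. Conclusion

For quadratic dynamics and tubes with a fixed margin, the free linearization trajectory of [1] gains a worst-case factor $\Theta(2^T)$ in certifiable disturbance. Tighter remainder bounds cannot close this gap for anchored predictions, and freer linearization points cannot widen its order. The gap becomes bounded once the curvature constant is inflated beyond $\kappa^\star\in(1.37,1.40]$, and a factor above $3/2$ suffices for all $C^2$ dynamics. We have not determined the exact value of $\kappa^\star$ or the behavior at $\kappa=\kappa^\star$. For general $C^2$ dynamics at $\kappa=1$, our results place the exponential rate between $2$ and $4$.

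## Appendix

### A. Proof of Theorem 1

Steps 1 and 2 prove part (a) for quadratic and for $C^2$ plants. Step 3 constructs the plant of part (b), and Step 4 computes its linearized response.

**1)** Let $\varepsilon=\sqrt{\theta-1}\,2^{-T-1}$, $c_k:=2^k\varepsilon$, and

$$h_k(m):=\sqrt{m^2+c_k^2}+2c_k^2.$$

These profiles increase with $k$, and $h_0(m)\ge\max\{|m|,\varepsilon\}$. Fix $k\le T-2$, so that $c:=c_k\le1/8$. For given $m$, put

$$s:=\sqrt{m^2+4c^2},\qquad m_{1,2}:=\frac{s\pm m}2,\qquad n_i:=\sqrt{m_i^2+c^2}.$$

Then $n_1^2+n_2^2=s^2$, so $n_1+n_2\le\sqrt2\,s$. Since $s\ge2c$, inequality (7) gives

$$\mathcal Gh_k(m)\le\frac{s^2+4c^2(n_1+n_2)+8c^4}{s}\le s+4\sqrt2\,c^2+4c^3.$$

Consequently,

$$\mathcal Gh_k(m)+h_k(0)^2\le s+c^2\big[4\sqrt2+4c+(1+2c)^2\big]\le s+8c^2=h_{k+1}(m),$$

because the bracket is less than $7.72$. This proves (8). For all $k<T$, we also have

$$h_k(1)\le1+\tfrac52c_{T-1}^2=1+\tfrac5{32}(\theta-1)\le\theta.$$

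Proposition 1 now yields an admissible anchored tube.

**2)** For a $C^2$ plant, let $\varepsilon=(\theta-1)4^{-T}$, $c_k:=4^k\varepsilon$, and $h_k(m):=|m|+c_k+c_k^2$. Inequality (7) with $m_1=m_2=h_k(0)$ gives $\bar{\mathcal G}h_k(0)=\mathcal Gh_k(0)\le4h_k(0)$. Since $\bar{\mathcal G}h_k$ is 1-Lipschitz and $c_k\le1$,

$$\bar{\mathcal G}h_k(m)+h_k(0)^2\le|m|+4c_k+4c_k^2+c_k^2(1+c_k)^2\le|m|+4c_k+16c_k^2=h_{k+1}(m).$$

Moreover, $h_k(1)\le1+\frac5{16}(\theta-1)\le\theta$ for $k<T$. Proposition 1 applies again.

**3)** For $l=0,\dots,L$, let

$$\mathcal A_l:=\{(2j+1)\pi/2^{l+1}:0\le j<2^l\}.$$

These angles form a binary tree with root $\pi/2$, in which $\alpha\in\mathcal A_l$ has the children $\alpha/2$ and $(\alpha+\pi)/2$ in $\mathcal A_{l+1}$. The state consists of one coordinate $p_\alpha$ per node and three further coordinates $a,d_1,d_2$. Thus $n=2^{L+1}+2$. With the abbreviation $b:=(p_{\pi/2}+d_2)/2$, define $f$ by

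$$\begin{aligned}
d_1^+&=d_2^+=0,\qquad a^+=a^2-d_1^2,\\
p_\alpha^+&=(a^2-b^2)\cos\alpha-ab\sin\alpha, &&\alpha\in\mathcal A_L,\\
p_\alpha^+&=p_{\alpha/2}^2-p_{(\alpha+\pi)/2}^2, &&\alpha\in\mathcal A_l,\ l<L.
\end{aligned} \tag{20}$$

Every component is a quadratic form of norm at most one. For the leaves, this follows from the Cauchy–Schwarz inequality, $|b|\le\|x\|_\infty$, and

$$(a^2-b^2)^2+a^2b^2\le\max\{a^4,b^4\}.$$

Hence $A=0$, all $\mu_i\le1$, and $\mu_i=0$ for $d_1$ and $d_2$.

For $\rho\in(0,1)$, let $E$ be diagonal with entry $\rho$ for $d_1,d_2$ and entry $\rho(1-\rho)$ for all other coordinates. Then (14) holds with $\kappa=1$. Let $w(0)$ be the unit vector of the coordinate $d_1$. The state $x(1)$ has $d_1=\rho$ and all other entries zero, so it lies in $\mathcal X_{\mathrm f}=\rho\mathcal B$. Lemma 2 gives the first two claims of part (b).

**4)** The matrices $J_k$ of Lemma 3 at $x(1)$ are polynomial in $\rho$. We first evaluate them at $\rho=1$.

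Along the undisturbed prediction, $a_0=0$, $a_1=-1$, and $a_k=1$ for $k\ge2$. By induction on $k$, we have $b_k=0$ throughout, and a node $\alpha\in\mathcal A_l$ has value $0$ before time $2+L-l$ and value $\cos\alpha$ from then on. Here we use $\cos(\pi/2)=0$ and

$$\cos^2\tfrac\alpha2-\cos^2\tfrac{\alpha+\pi}2=\cos\alpha.$$

Now follow a linearized perturbation that, at a time $k\ge1$, is supported on $d_2$ or on the root. At time $k+1$, it is supported on the leaves, where $\delta p_\alpha=\chi\sin\alpha$ with $\chi=-a_k\,\delta b_k$.

If one level carries values $\cos\alpha$ and perturbations $\chi\sin\alpha$, then one step later the level above carries

$$\delta p_\alpha=2\chi\cos\tfrac\alpha2\sin\tfrac\alpha2-2\chi\cos\tfrac{\alpha+\pi}2\sin\tfrac{\alpha+\pi}2=2\chi\sin\alpha.$$

The perturbation reaches level $l$ at time $k+1+L-l\ge2+L-l$, when that level already has the values $\cos\alpha$. At time $k+L+1$, it is therefore supported on the root and has magnitude $2^L|\delta b_k|$. In particular, $|\delta b_{k+L+1}|=2^{L-1}|\delta b_k|$.

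Start with a unit perturbation of $d_2$ at time $1$, so that $\delta b_1=1/2$. Let $N:=\lfloor(T-2)/(L+1)\rfloor\ge1$ and $k:=1+N(L+1)\le T-1$. At $\rho=1$, the $d_2$-column of $J_k$ has norm $2^{(L-1)N}$. By continuity, we can choose $\rho<1$ such that

$$\rho\,\|J_k^{d_2}\|_\infty\ge\tfrac12\,2^{(L-1)N}.$$

Since the entry of $e$ for $d_2$ is $\rho$, Lemma 3 gives (16). ∎

### B. Proof of Theorem 2

Step 1 reduces the positive statements to finding a stationary profile. Step 2 provides explicit profiles and proves (b). Step 3 bounds $\kappa^\star$, and Steps 4 and 5 prove (a) and (c).

**1)** Suppose that a profile $H$ with $H(0)>0$ and a number $\kappa_0\ge1$ satisfy

$$H(m)\ge\max\{|m|,H(0)\},\qquad H(m)=|m|\ \text{ for }|m|\ge1,\qquad \mathcal GH\le\kappa_0H. \tag{21}$$

Let $\kappa>\kappa_0$ and $0<\varepsilon\le\min\{H(0),1-\kappa_0/\kappa\}$. Put $s:=\varepsilon/H(0)\le1$ and $h:=sH(\cdot/s)$. Then $h(0)=\varepsilon$, $h(1)=1$, and $h(m)\ge\max\{|m|,\varepsilon\}$. By Lemma 1,

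$$\kappa^{-1}\mathcal Gh+h(0)^2\le(\kappa_0/\kappa+\varepsilon)h\le h.$$

For quadratic plants, Proposition 1 with $h_k=h$ gives an anchored $(\kappa,\varepsilon)$-tube with $\hat{\mathcal R}_k(1)\subseteq\mathcal R_k(1)$. The same argument covers $C^2$ plants if (21) holds with $\bar{\mathcal G}$.

**2)** For $c\in[1/2,1]$, let $H_c$ be the even continuous function that equals $c$ on $[0,1/2]$, is affine on $[1/2,1]$, and equals $m$ for $m\ge1$. It satisfies the first two conditions in (21). For $\kappa_0\ge1$, an even, convex, 1-Lipschitz function lies below $\kappa_0H_c$ as soon as it does so at $m=1/2$ and $m=1$. Inequality (7) gives the following bounds.

| $m$ | $(m_1,m_2)$ | Bound on $\mathcal GH_c(m)$ | Value for $c=3/4$ |
|---|---|---|---|
| $0$ | $(1,1)$ | $1$ | $1$ |
| $1/2$ | $(1,1/2)$ | $2(1+c^2)/3$ | $25/24$ |
| $1$ | $(3/2,1/2)$ | $(9/4+c^2)/2$ | $45/32$ |
| $3/2$ | $(2,1/2)$ | $2(4+c^2)/5$ | $73/40$ |
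| $2$ | $(5/2,1/2)$ | $(25/4+c^2)/3$ | $109/48$ |

For $c=0.74$, the bound at $m=1/2$ is less than $1.032<1.4c$, and the bound at $m=1$ is $1.3988<1.4$. Therefore

$$\mathcal GH_{0.74}\le\tfrac75H_{0.74}. \tag{22}$$

For $c=3/4$, we use that the trapezoidal rule overestimates the integral of a convex function:

$$\bar{\mathcal G}H_{3/4}(\tfrac12)\le\tfrac14\Big(1+\tfrac{25}{12}+\tfrac{45}{32}\Big)=\tfrac{431}{384}<\tfrac32\cdot\tfrac34,$$

$$\bar{\mathcal G}H_{3/4}(1)\le\tfrac18\Big(1+\tfrac{25}{12}+\tfrac{45}{16}+\tfrac{73}{20}+\tfrac{109}{48}\Big)=\tfrac{709}{480}<\tfrac32.$$

Thus $\bar{\mathcal G}H_{3/4}\le\frac32H_{3/4}$, and Step 1 proves (b).

**3)** With $q_\pm$ from (19), the set $\mathcal P_\kappa$ contains

$$\frac{(q_+/\kappa)^2-(q_-/\kappa)^2}{\kappa}=\frac{3\sqrt3}{2\kappa^3}\,ab(a^2-b^2).$$

Its $b$-derivative at $(1,0)$ exceeds one when $\kappa<(27/4)^{1/6}$. Hence $\kappa^\star\ge(27/4)^{1/6}$.

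For $\kappa=7/5$ and $c=0.74$, every $p\in\mathcal P_\kappa$ satisfies

$$|c\,\partial_bp(1,0)+m\,p(1,0)|\le H_c(m)\qquad\text{for all }m.$$

Indeed, this holds for $a$ and $b$. Operation 1 preserves it by the triangle inequality, and operation 2 preserves it by the chain rule and (22). Taking $m=0$ gives $S(7/5)=1$, so $\kappa^\star\le7/5$.

**4)** Fix $\kappa_0>\kappa^\star$, so that $S(\kappa_0)=1$ and $\kappa_0>4/3$. Let $\mathcal K\subset\mathbb R^2$ be the closure of

$$\{(p(1,0),\partial_bp(1,0)):p\in\mathcal P_{\kappa_0}\}.$$

The set $\mathcal K$ is convex and contains $(1,0)$ and $(0,1)$. It is symmetric about both axes, because $\mathcal P_{\kappa_0}$ is invariant under $p\mapsto-p$ and under the substitution $b\mapsto-b$. Both operations preserve $|p(1,0)|\le1$, so $\mathcal K\subseteq[-1,1]^2$. Define

$$H(m):=\max_{(\eta,\delta)\in\mathcal K}\big(\delta/4+m\eta\big).$$

Then $H$ is even, $H(0)=1/4$, and $H(m)\ge\max\{|m|,1/4\}$.

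Every element of $\mathcal P_{\kappa_0}$ is obtained by a single application of operation 1 to $a$, $b$ and outputs of operation 2. These outputs satisfy $|p(1,0)|\le1/\kappa_0<3/4$. Hence

$$H(m)\le\max\big\{|m|,\ \tfrac14+\tfrac34|m|\big\},$$

and so $H(m)=|m|$ for $|m|\ge1$.

Suppose that a pair of vectors $(\eta,\delta)$ obeys $H$. By symmetry and continuity, $H$ determines the support function of the compact convex set $\mathcal K$. It follows that $(\eta_i,4\delta_i)\in\mathcal K$ for each $i$. Approximate these points by polynomials in $\mathcal P_{\kappa_0}$, apply operation 2, and pass to the limit. For every $q$ with $\|q\|\le1$, this gives

$$\kappa_0^{-1}\big(q(\eta),\,4Dq(\eta)\delta\big)\in\mathcal K.$$

Therefore $\mathcal GH\le\kappa_0H$, and (21) holds.

Given $\kappa$ and $\varepsilon$ as in (a), choose $\kappa_0:=\kappa(1-\varepsilon)>\kappa^\star$. Step 1 then proves (a).

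**5)** Let $1\le\kappa<\kappa^\star$. Some $p\in\mathcal P_\kappa$ has slope $S_0:=\partial_bp(1,0)>1$. After replacing $p$ by $(p(a,b)-p(a,-b))/2$, we also have $p(1,0)=0$. Write the construction of $p$ as a finite sequence

$$\xi_i=g_i(a,b,\xi_1,\dots,\xi_{i-1}),\qquad i=1,\dots,N,\qquad \xi_N=p.$$

Each $g_i$ is either a linear form with coefficient 1-norm at most one, or a quadratic form with $\|g_i\|\le1/\kappa$. Let $\xi^\star\in\mathcal B$ collect the values of the $\xi_i$ at $(a,b)=(1,0)$.

Fix $\omega\in(1/S_0,1)$. For $\nu\in(0,1)$, define a plant with $n=N+2$ states by

$$a^+=(1-\nu)a,\qquad b^+=\omega\xi_N,\qquad \xi_i^+=(1-\nu)\,g_i(a,b,\xi_1,\dots,\xi_{i-1}),$$

with $E=\operatorname{diag}(\nu,1-\omega,\nu,\dots,\nu)$ and $\mathcal C=2\mathcal B$. Condition (14) holds with $\rho=1$. Lemma 2 provides the terminal set and the required tube at $x:=(1,0,\xi^\star)$.

For $\nu=0$, the point $x$ is a fixed point of $f$. Its Jacobian leaves the subspace $\delta a=0$ invariant and acts there as

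$$M=\begin{bmatrix}0&\omega\iota^\top\\ \beta&\Lambda\end{bmatrix}.$$

Here $\iota$ is the last unit vector of $\mathbb R^N$, $\beta=\partial_bg(x)$, and $\Lambda=\partial_\xi g(x)$ is strictly lower triangular. The chain rule gives $\iota^\top(I-\Lambda)^{-1}\beta=S_0$, so

$$\det(I-M)=1-\omega S_0<0.$$

Hence $M$ has a real eigenvalue $\lambda>1$. Let $\ell=(\ell_b,\ell_\xi)$ be an associated left eigenvector. Then $\ell_b\ne0$, since otherwise $\lambda$ would be an eigenvalue of the nilpotent matrix $\Lambda$. The $b$-column of $M^k$ therefore has norm at least $c_0\lambda^k$, where $c_0:=|\ell_b|/\|\ell\|_1$.

For given $T\ge2$, the matrix $J_{T-1}$ is continuous in $\nu$. Choose $\nu>0$ so small that its $b$-column has norm at least $c_0\lambda^{T-2}/2$. Lemma 3 then gives

$$\varepsilon\le\frac{4\lambda^2}{(1-\omega)c_0}\,\lambda^{-T}.$$

The quantities $n$, $\omega$, $c_0$ and $\lambda$ do not depend on $T$, which proves (c). ∎
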